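\documentclass[preprint]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined]{algorithm2e}

\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\acc}{acc}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\iu}{\mathrm{i}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cM}{\mathcal{M}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}
\begin{frontmatter}

\title{Instance-Optimal Numerical Rank Estimation from Matrix-Vector Products}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The numerical rank of a large matrix can be estimated by sketching, polynomial filtering or Lanczos quadrature, and the cost of each depends strongly on the singular values. We show that one method is nearly optimal whatever the singular values are. Suppose that an adaptive randomized algorithm estimates the numerical rank of all complex $m\times n$ matrices within a factor $\alpha$, and that it needs $q$ matrix-vector products on the matrices with some given singular values. For any fixed $\beta>\alpha$, Lanczos quadrature with a simple stopping rule achieves the factor $\beta$ on these matrices with $O(q\log^8 n)$ products. No assumption is made on gaps, decay, multiplicities, conditioning or dimension. The proof rests on an exact identity: when singular values are deleted from a fixed list, the acceptance probability of any algorithm with $q$ products is a polynomial of degree at most $2q$ in the square of each deleted value. As an example, when $\sigma_i=i^{-\gamma}$ with $\gamma\ge1$, estimating a numerical rank $r$ takes $r^{\gamma/(\gamma+1)}$ products, up to logarithmic factors.
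\end{abstract}

\end{frontmatter}

\section{Introduction}
Most algorithms for low-rank approximation ask the user for a rank, and a poor choice wastes either work or accuracy. One would like to estimate the rank first, as cheaply as possible.

Meier and Nakatsukasa~\cite{MN} do so by reading the leading singular values off a small random sketch. For a matrix of numerical rank $r$ with a light tail of singular values, this takes $O(r)$ matrix-vector products and a single pass. They compare their method with estimators based on the density of states, whose cost is governed by the tolerance instead of by $r$. Heavy tails hurt the first approach and small tolerances hurt the second. Gaps and clusters help in ways that are hard to predict, and there are countless hybrids involving blocks, deflation and restarts. This raises a basic question. \emph{For a matrix with given singular values, how many products does rank estimation require, and can one algorithm attain that number without knowing them?}

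In this work we answer both parts up to logarithmic factors. The first $K$ moments of the squared singular values confine the numerical rank to an interval, the one given by the classical Chebyshev--Markov--Stieltjes inequalities. Lanczos quadrature essentially computes this interval in $K$ steps. Our main result, Theorem~\ref{thm:main}, is a converse: every integer in the interval is the numerical rank of a matrix that no algorithm with $cK/\log^7n$ products can distinguish from $A$, once the singular vectors are randomized. It follows that Lanczos quadrature is nearly optimal on every spectrum (Theorem~\ref{thm:opt}). This holds even against a competitor designed for that spectrum, provided the competitor remains correct on other inputs.

The main difficulty is that we are not free to choose the hard instance. Existing lower bounds use Gaussian ensembles, or eigenvalues of very high multiplicity, because one can then describe what remains unknown after adaptive queries. We instead use an algebraic constraint on all adaptive algorithms, which is exact in every dimension (Lemma~\ref{lem:poly}).

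The lower bound is proved over $\C$. Over $\mathbb R$ it covers matrices whose singular values have even multiplicity; see Section~\ref{sec:disc}.

\emph{Notation.} Throughout, $A\in\C^{m\times n}$ with $m\ge n$ is scaled so that $\|A\|\le1$ in the spectral norm. We write $\lambda_i=\sigma_i(A)^2$, $\Lambda$ for the multiset of the $\lambda_i$, and $\mu=\sum_i\delta_{\lambda_i}$. Sums and differences of multisets count multiplicities. The tolerance is $\epsilon\in(0,1)$, and $x=\epsilon^2$. The complex polynomials of degree at most $k$ are denoted by $\cP_k$, and $\|p\|_T=\max_{t\in T}|p(t)|$. The matrices $U$ and $V$ are independent Haar unitaries of orders $m$ and $n$.

\subsection{Numerical rank and the meaning of optimality}
We use an absolute tolerance, so the numerical rank is
\[
r=\rank_\epsilon(A)=\#\{i:\sigma_i(A)>\epsilon\}=\mu((x,1]).
\]
An algorithm accesses $A$ through exact products $v\mapsto Av$ and $u\mapsto A^*u$. Each query, and the output, may be any Borel function of the earlier answers and a random seed. Only products are counted.

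\begin{definition}
For $\alpha\ge1$, an \emph{$\alpha$-estimator} is an algorithm that, for every $m\times n$ matrix of norm at most $1$, returns with probability at least $0.9$ a number $\hat r$ with $r/\alpha\le\hat r\le\alpha r$. We let $Q_\alpha(A)$ be the infimum, over all $\alpha$-estimators, of the expected number of products used on the input $UAV^*$.
\end{definition}

The infimum is taken separately for each $A$, so the estimator may have the singular values of $A$ built into it. The singular vectors have to be randomized, since a built-in guess of the whole matrix could be checked with one random product.

\begin{definition}
Let $\cM_K(\mu)$ be the set of nonnegative measures on $[0,1]$ whose moments of orders $0,\dots,K$ equal those of $\mu$. The \emph{moment interval} is
\[
I_K(\mu)=\{\mu'((x,1]):\mu'\in\cM_K(\mu)\}.
\]
Let $\rho_K^-$ and $\rho_K^+$ be the least and greatest integers at distance at most $1/2$ from $I_K(\mu)$. Let $K_\alpha(A)$ be the least $K\ge1$ with $\rho_K^+\le\alpha^2\rho_K^-$.
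\end{definition}

The set $I_K(\mu)$ is an interval because $\cM_K(\mu)$ is convex. It contains $r$ and shrinks as $K$ grows. If $\mu$ has at most $k$ atoms, then $\cM_{2k}(\mu)=\{\mu\}$: the square of a polynomial vanishing at the atoms fixes the support, and interpolation fixes the weights. In particular $K_\alpha(A)\le 2n$. We will prove that for $1\le\alpha<\beta$ and every $A$,
\[
K_\alpha(A)\le C\,(Q_\alpha(A)+1)\log^7(2n),\qquad
Q_\beta(A)\le C_{\alpha,\beta}\,K_\alpha(A)\log(2n).
\]

Section~\ref{sec:related} reviews earlier work, and Section~\ref{sec:poly} proves the polynomial identity. Section~\ref{sec:local} uses it to show that singular values near the tolerance can be rearranged without detection. Section~\ref{sec:main} proves the lower bound, and Section~\ref{sec:alg} gives the matching algorithm and an example.

\section{Related work}\label{sec:related}
\subsection{Existing rank estimators}
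Singular values are estimated from sketches in~\cite{AN,MN,SW}; see~\cite[Sec.~4.7]{EKN} for a recent survey. Estimators based on polynomial filters and Lanczos quadrature are developed in~\cite{US,USS}. Bounding a distribution function through its moments is classical~\cite{KS,GM}, and Chen, Trogdon and Ubaru~\cite{CTU} use such bounds as a posteriori certificates for stochastic Lanczos quadrature. Bhattacharjee et al.~\cite{BJMMR} show that this method benefits from implicit deflation. Our algorithm is a minor variant of these methods, and the contribution is the proof that it cannot be substantially improved.

\subsection{Lower bounds for matrix-vector algorithms}
Worst-case bounds of order $r$ for determining a rank $r$ appear in~\cite{SWYZ,SW}. Bounds for eigenvalue problems and low-rank approximation have been derived from Gaussian and Wishart ensembles~\cite{SAR,BHSW,Zhang}. Chewi et al.~\cite{Chewi} simulate $q$ adaptive products by a block Krylov method with about $q^2$ products, in dimension larger than $q^2$.

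The closest result to ours is due to Derezi\'nski, Epperly and Meyer~\cite[Thm.~2.4]{DEM}, who build on that simulation. They show that if $f$ is poorly approximated on a set by polynomials of degree $t$, then estimating $\tr f(A)$ for all symmetric matrices with spectrum in that set takes $\lfloor t/2\rfloor$ products. Their bound holds over $\mathbb R$ and loses no logarithms. However, the multiplicities are chosen by the proof, and the dimension must be at least of order $t^6$. Yang~\cite{Yang} uses specially constructed spectra with matching moments to obtain nearly optimal bounds for nonadaptive linear sketches. We know of no earlier lower bound for rank estimation that is nearly tight for each prescribed list of singular values.

\subsection{Related ideas in other areas}
Our notion of optimality is the analogue of order-oblivious instance optimality~\cite{ABC}, with unitary transformations in place of permutations. Bounding query complexity by the degree of an acceptance probability is the polynomial method~\cite{NS,BBCMW}, and determinantal arguments are used for quantum matrix-vector queries in~\cite{Childs}. The simplest case of Lemma~\ref{lem:poly} is classical. For a uniformly random unit vector $v$, the density of $\|Av\|^2$ is a B-spline with knots $\lambda_i$~\cite{CS}, and the knot insertion formula~\cite{Boehm} says that it is affine in a deleted knot. The Steinitz lemma, which we use in Section~\ref{sec:local}, is also among the tools of~\cite{Yang}.

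\section{Deleting singular values gives a polynomial of degree at most $2q$}\label{sec:poly}
A \emph{test with $q$ products} is an algorithm that never makes more than $q$ products and outputs $0$ or $1$. For any multiset $\Lambda$ of $n$ numbers in $[0,1]$, let $\Sigma$ be an $m\times n$ diagonal matrix with these squared singular values, and put $A_\Lambda=U\Sigma V^*$. We write $\acc(\Lambda)$ for the probability that the test outputs $1$ on $A_\Lambda$.

This probability is a complicated function of the values that are present. It is a simple function of the values that are missing from a longer list.

\begin{lemma}\label{lem:poly}
Fix a test with $q$ products and a multiset $\Gamma$ of $n+d$ numbers in $[0,1]$. There is a symmetric polynomial $H(z_1,\dots,z_d)$, of degree at most $2q$ in each variable, such that
\[
\acc(\Gamma-S)=H(S)
\]
for every sub-multiset $S\subset\Gamma$ of size $d$.
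\end{lemma}

\begin{proof}
There are finitely many choices of $S$. Let $\mathcal V$ be the space of functions of $S$ that are restrictions of such polynomials. It is finite-dimensional, so it is closed under limits and integrals. We show that increasingly general functions belong to $\mathcal V$.

\emph{Schur polynomials.} The complete symmetric polynomials $h_j$ satisfy
\[
\sum_{j\ge0}h_j(\Gamma-S)\,u^j=\frac{\prod_{z\in S}(1-uz)}{\prod_{g\in\Gamma}(1-ug)}.
\]
Thus $h_j(\Gamma-S)$ is symmetric and of degree at most one in each element of $S$. If the partition $\kappa$ has at most $2q$ parts, the Jacobi--Trudi identity writes the Schur polynomial $s_\kappa=\det(h_{\kappa_i-i+j})$ as a determinant of order at most $2q$. Hence $S\mapsto s_\kappa(\Gamma-S)$ lies in $\mathcal V$.

\emph{Fourier modes of low rank.} Let $\Theta\in\C^{m\times n}$ have rank at most $2q$, and set $Z=\tr(\Theta^*A_\Lambda)$. Schur--Weyl duality~\cite[Lecture~6]{FH} gives
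\[
Z^j=\sum_{|\kappa|=j}f^\kappa\,\tr\bigl(\mathbb S_\kappa(\Theta)^*\,\mathbb S_\kappa(U)\,\mathbb S_\kappa(\Sigma)\,\mathbb S_\kappa(V)^*\bigr).
\]
Here $\kappa$ has at most $n$ parts, $\mathbb S_\kappa$ is the Schur functor, and $f^\kappa$ is its multiplicity in the $j$th tensor power. Since $\|\mathbb S_\kappa(X)\|_F^2=s_\kappa(X^*X)$, Schur orthogonality yields
\begin{equation}\label{eq:schur}
\E|Z|^{2j}=\sum_{|\kappa|=j}(f^\kappa)^2\,\frac{s_\kappa(\Theta^*\Theta)\,s_\kappa(\Lambda)}{s_\kappa(I_m)\,s_\kappa(I_n)}.
\end{equation}
The factor $s_\kappa(\Theta^*\Theta)$ vanishes if $\kappa$ has more than $2q$ parts. The variable $Z$ is bounded and its law is invariant under multiplication by phases, so $\E e^{\iu\operatorname{Re}Z}=\sum_j(-1/4)^j\,\E|Z|^{2j}/(j!)^2$. Therefore
\begin{equation}\label{eq:mode}
S\mapsto\E\exp\bigl(\iu\operatorname{Re}\tr(\Theta^*A_{\Gamma-S})\bigr)\quad\text{lies in }\mathcal V.
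\end{equation}

\emph{Adaptive tests with noisy answers.} By conditioning on the seed we may assume that the test is deterministic. We may also let it make exactly $q$ steps, in each of which it submits a pair $(v_j,u_j)$ and receives $(Av_j,A^*u_j)$.

Suppose for the moment that independent Gaussian noise with density $\varphi$ is added to each answer. The answers $y_1,\dots,y_q$ then have joint density
\[
\E\prod_{j=1}^q\varphi\bigl(y_j-(A_{\Gamma-S}\,v_j,\;A_{\Gamma-S}^*\,u_j)\bigr),
\]
where $v_j,u_j$ are determined by $y_1,\dots,y_{j-1}$. For fixed $y$ these are fixed vectors. Fourier inversion of $\varphi$ writes the density at $y$ as an absolutely convergent integral of functions~\eqref{eq:mode}, with $\Theta$ of the form $\sum_j(a_jv_j^*+u_jb_j^*)$. Integrating over $y$ against the output shows that the noisy acceptance probability lies in $\mathcal V$. The same holds for the expectation of an output in $[0,1]$.

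\emph{Exact answers.} If the query maps and the output map are continuous, let the noise tend to zero and use dominated convergence. In general, consider the sum over $S$ of the laws of the exact answers of the test. By Lusin's theorem, each of the $q+1$ maps agrees with a continuous map outside a set of measure at most $\delta$, and the output can be kept in $[0,1]$. For every $S$, the modified test has the same run as the original with probability at least $1-(q+1)\delta$. Letting $\delta\to0$ completes the proof.
\end{proof}

With $d=1$, the lemma says that moving one $\lambda_i$ can be detected only if its two positions are separated by a polynomial of degree $2q$ that is bounded on the spectrum. To change the numerical rank substantially we must move many values at once, which is the subject of the next section.

\section{Below the resolution, only $O(\log n)$ moments are visible}\label{sec:local}
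We fix the parameters
\begin{equation}\label{eq:params}
M=\lceil\log_2n\rceil+7,\qquad\eta=10^{-7}M^{-2},\qquad k=2qM(M+1),
\end{equation}
and assume in this section that $\Lambda$ has more than $k$ distinct elements. Then $\|\cdot\|_{\Lambda\cup\{x\}}$ is a norm on $\cP_k$. The maximum of $|p(z)|$ over its unit ball and over $|z-x|\le h$ is continuous in $h$, equals $1$ at $h=0$, and is unbounded. We choose $h>0$ so that it equals $2$, and call $h$ the \emph{resolution}.

From now on we use the coordinate $t=(\lambda-x)/h$, keeping the names $\Lambda$ and $\mu$. The tolerance is then at $t=0$, and
\begin{equation}\label{eq:res}
|p(z)|\le2\|p\|_{\Lambda\cup\{0\}}\qquad(p\in\cP_k,\ |z|\le1),
\end{equation}
with equality for some $z$ and some nonzero $p$. The \emph{window} $W$ is the set of $t\in[-\eta,\eta]$ for which $\lambda\in[0,1]$.

An element of $\Lambda$ can be deleted only once. To bound the polynomial of Lemma~\ref{lem:poly} in several variables, we therefore need a separate part of the spectrum for each variable.

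\begin{lemma}\label{lem:thin}
There are disjoint sets $T_0,\dots,T_M\subset\Lambda$, each consisting of $2qM$ distinct points with $|t|\ge1/2$, such that for each $c\in\{0,\dots,M\}$,
\[
|p(z)-p(0)|\le12\,|z|\,\|p\|_{T_c\cup\{0\}}\qquad(p\in\cP_{2q},\ |z|\le1/4).
\]
\end{lemma}

\begin{proof}
Let $\Lambda_{\rm out}=\{t\in\Lambda:|t|\ge1/2\}$. If $p\in\cP_k$ and $p(0)=0$, then~\eqref{eq:res} and the Schwarz lemma give $|p(t)|\le2|t|\,\|p\|_\Lambda$ for $|t|\le1$. Hence $\|p\|_\Lambda=\|p\|_{\Lambda_{\rm out}}$, and in particular $\Lambda_{\rm out}$ has at least $k$ distinct points.

Choose $t_1,\dots,t_k\in\Lambda_{\rm out}$ to maximize $|\det(t_i^j)_{i,j=1}^k|$, and number them so that $y_i=1/t_i\in[-2,2]$ is increasing. The Lagrange polynomial of $t_i$ for the nodes $0,t_1,\dots,t_k$ satisfies
\[
|\ell_i(z)|=|zy_i|\prod_{j\ne i}f_j,\qquad f_j=\frac{|1-zy_j|\,|y_i|}{|y_i-y_j|}.
\]
By Cramer's rule $|\ell_i|\le1$ on $\Lambda_{\rm out}$, so $|\ell_i|\le2$ on the unit disc.

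Put $P=M+1$ and $d=2qM$, so that $k=Pd$. Let $T_c$ consist of the $t_i$ with $i\equiv c\pmod P$. Fix $t_i\in T_c$ and $|z|\le1/4$, and let $\tilde\ell_i$ be the Lagrange polynomial of $t_i$ for the nodes $T_c\cup\{0\}$. We compare $\tilde\ell_i^{\,P}$ with $\ell_i$.

To each $j\ne i$ in the same residue class, assign the block of $P$ consecutive indices that starts at $j$ and runs towards $i$. These blocks are disjoint, avoid $i$, and miss exactly $P-1$ other indices. If $l$ lies in the block of $j$, then $|y_i-y_l|\le|y_i-y_j|$. Since also $|1-zy_l|\ge1/2$, we get
\[
f_j\le f_l\,e^{|y_j-y_l|/2}.
\]
The sum of $|y_j-y_l|$ over all such pairs is at most $4P$. Each missed index $l$ has $f_l\ge|y_i|/8\ge|zy_i|/2$. Multiplying these inequalities gives
\[
|\tilde\ell_i(z)|^P\le2^{P-1}e^{2P}|\ell_i(z)|\le(2e^2)^P,
\]
so $|\tilde\ell_i(z)|\le15$.

Interpolating $p-p(0)$ now shows that $|p(z)|\le(1+30d)\|p\|_{T_c\cup\{0\}}$ for $p\in\cP_d$. We have $1+30d\le 1+30n\le2^M$. For $p\in\cP_{2q}$, applying the bound to $p^M$ therefore gives $|p(z)|\le2\|p\|_{T_c\cup\{0\}}$ on $|z|\le1/4$. The Schwarz lemma applied to $p-p(0)$ finishes the proof.
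\end{proof}

It will be convenient to measure moments in the window in a M\"obius coordinate. For $z_0=b+\iu$ with $b\in[-1,1]$, let
\begin{equation}\label{eq:w}
w(t)=\frac{t}{t-z_0},\qquad\text{with inverse}\qquad t(w)=\frac{z_0w}{w-1}.
\end{equation}
Then $|w(t)|\le|t|$ for real $t$, and $|t(w)|\le2|w|$ for $|w|\le1/4$.

We also use the Steinitz lemma in the form proved by Grinberg and Sevast'yanov~\cite{GS}: in a real normed space of dimension $d$, vectors of norm at most $1$ that sum to zero can be ordered so that every partial sum has norm at most $d$.

\begin{lemma}\label{lem:local}
Let $y_1,\dots,y_N$ be the elements of $\Lambda$ in $W$, and let $\Lambda'$ be obtained by replacing them with $y_1',\dots,y_N'\in W$. Suppose that
\begin{equation}\label{eq:match}
\Bigl|\sum_{i=1}^N\bigl(w(y_i')^l-w(y_i)^l\bigr)\Bigr|\le9M\eta^l,\qquad l=1,\dots,M.
\end{equation}
Then $|\acc(\Lambda)-\acc(\Lambda')|\le0.01$ for every test with $q$ products.
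\end{lemma}

The intermediate spectra between $\Lambda$ and $\Lambda'$ will not have the right moments. We correct them by formally adding $M$ points at $0$ and deleting $M$ complex points, an operation to which Lemma~\ref{lem:poly} gives a meaning.

\begin{proof}
We may assume $N\ge1$.

\emph{Ordering the moves.} The vectors $\bigl((w(y_i')^l-w(y_i)^l)/\eta^l\bigr)_{l=1}^M\in\C^M$ have maximum norm at most $2$, and at most $4$ after subtracting their mean. By the Steinitz lemma in real dimension $2M$ and~\eqref{eq:match}, we can order the pairs $(y_i,y_i')$ so that
\[
\pi_{j,l}:=\sum_{i\le j}\bigl(w(y_i')^l-w(y_i)^l\bigr)\quad\text{satisfies}\quad|\pi_{j,l}|\le17M\eta^l
\]
for $0\le j\le N$ and $1\le l\le M$.

Let $u^{(j)}\in\C^M$ be a tuple whose first $M$ power sums are $\pi_{j,1},\dots,\pi_{j,M}$. In particular $u^{(0)}=0$. By Newton's identities and induction, its $l$th elementary symmetric function is at most $(17M\eta)^l$ in modulus. Its entries are therefore at most $34M\eta$ in modulus. With $R=1/(200M)$, these entries and all the $w(y_i),w(y_i')$ are bounded by $10^{-3}R$.

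\emph{The polynomials.} Let $\Lambda_j$ be the spectrum after $j$ replacements, and let $O$ consist of $M$ copies of $0$. Apply Lemma~\ref{lem:poly} to
\[
\Gamma_j=\Lambda_{j-1}+\{y_j'\}+O=\Lambda_j+\{y_j\}+O,
\]
and write the resulting polynomial in the coordinate $t$ as $H_j(t_0,\dots,t_M)$. Every tuple with $t_0\in T_0\cup\{y_j'\}$ and $t_c\in T_c\cup\{0\}$ for $c\ge1$ is a sub-multiset of $\Gamma_j$, so $|H_j|\le1$ on these tuples.

Lemma~\ref{lem:thin} implies $(1-12\eta)\|p\|_{T_0\cup\{0\}}\le\|p\|_{T_0\cup\{y_j'\}}$ for $p\in\cP_{2q}$. Applying that lemma in one variable at a time, we obtain
\[
|H_j|\le\frac{(1+24R)^{M+1}}{1-12\eta}\le2\qquad\text{when all }|t_c|\le2R.
\]
Hence $F_j(w_0,\dots,w_M)=H_j(t(w_0),\dots,t(w_M))$ is symmetric, analytic and bounded by $2$ on the polydisc of radius $R$. By Cauchy's estimate, its homogeneous Taylor term of degree $l$ is at most $2\cdot10^{-3l}$ on the polydisc of radius $10^{-3}R$.

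\emph{One move.} The tuples $(w(y_j'),u^{(j-1)})$ and $(w(y_j),u^{(j)})$ have the same first $M$ power sums. Every symmetric polynomial of total degree at most $M$ takes the same value on both. Only the Taylor terms of higher degree can differ, so
\begin{equation}\label{eq:step}
\bigl|F_j(w(y_j'),u^{(j-1)})-F_j(w(y_j),u^{(j)})\bigr|\le4\sum_{l>M}10^{-3l}\le10^{-3M}.
\end{equation}

\emph{Summing the moves.} For $j<N$, the polynomials $H_j(y_j,\cdot)$ and $H_{j+1}(y_{j+1}',\cdot)$ both equal $\acc(\Lambda_j+O-S)$ at each $S\in\prod_{c=1}^M(T_c\cup\{0\})$. Each factor of this grid has more than $2q$ points, so the two polynomials are identical. Thus~\eqref{eq:step} telescopes.

The first value is $F_1(w(y_1'),0)=\acc(\Lambda)$. The last is $F_N(w(y_N),u^{(N)})$. By Cauchy's estimate in the last $M$ variables, it is within $2\sum_{l\ge1}10^{-3l}<0.003$ of $F_N(w(y_N),0)=\acc(\Lambda')$. The total difference is at most $10^{-3M}n+0.003<0.01$.
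\end{proof}

\section{No rank in the moment interval can be excluded: $K=O(q\log^7n)$}\label{sec:main}
A measure $\mu'\in\cM_K(\mu)$ may differ from $\mu$ everywhere, whereas Lemma~\ref{lem:local} only permits changes in the window. We now show that the difference can be cut off. In the following lemma $h>0$ and $k\ge1$ are arbitrary, $t=(\lambda-x)/h$, and $M,\eta$ are as in~\eqref{eq:params}.

\begin{lemma}\label{lem:cut}
Suppose that $p\in\cP_k$ satisfies $\|p\|_\Lambda\le1$ and $|p(z)|\ge2$ for some $|z|\le1$. Define $w$ by~\eqref{eq:w} with $b=\operatorname{Re}z$. There are functions $\psi_\pm$ with
\begin{equation}\label{eq:psi}
\ind_{t\ge\eta}\le\psi_+\le\ind_{t>0}\le\psi_-\le\ind_{t>-\eta}
\end{equation}
for which the following holds, with an absolute constant $C_1$. If $K\ge C_1k\log^5(2n)$, $\mu'\in\cM_K(\mu)$ and $\xi=\mu'-\mu$, then
\[
\Bigl|\int\psi_\pm\,d\xi\Bigr|\le\eta^M,\qquad
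\Bigl|\int(\psi_--\psi_+)\,w^l\,d\xi\Bigr|\le\eta^M\quad(0\le l\le M).
\]
\end{lemma}

\begin{proof}
Choose an even integer $L=O(M\log M)$ such that, with $J=\lceil8L/\eta\rceil$,
\begin{equation}\label{eq:L}
60\cdot2^M\,nJ^2\,2^{-L}\le\eta^M.
\end{equation}
Since $JL=O(M^4\log^2M)$, we can take $C_1$ so large that $K\ge2JLk$.

After conjugating the coefficients of $p$ if necessary, $\operatorname{Im}z\ge0$. Reflect all zeros of $p$ in the upper half-plane across the real axis. This preserves $|p|$ on the real line and does not decrease $|p(z)|$. Afterwards $|p(b+\iu y)|$ is nondecreasing for $y\ge0$, and so is at least $2$ for $y\ge1$. For such $y$ put $g_y=(p/p(b+\iu y))^L$. Then $1-g_y$ vanishes at $b+\iu y$, and $|g_y|\le|p/2|^L$.

For $j\le2J$, the function $e_j=(1+|p/2|^L)^j-1$ of a real variable is a polynomial of degree at most $K$. It has the same integral under $\mu$ and $\mu'$, so
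\begin{equation}\label{eq:ej}
\int e_j\,d(\mu+\mu')\le2n\bigl((1+2^{-L})^j-1\bigr)\le4nj\,2^{-L}.
\end{equation}

\emph{Trigonometric moments.} Let $\vartheta(t)=2\arctan(t-b)$, so that $e^{-\iu\vartheta}=-(t-\bar z_0)/(t-z_0)$. For $0\le j\le2J$, the function $e^{-\iu j\vartheta}(1-g_1)^j$ is a polynomial of degree at most $K$. It is annihilated by $\xi$ and differs from $e^{-\iu j\vartheta}$ by at most $e_j$. Hence
\begin{equation}\label{eq:trig}
\Bigl|\int e^{\iu j\vartheta}\,d\xi\Bigr|\le8nJ\,2^{-L}\qquad(|j|\le2J).
\end{equation}
In the same way, $\xi$ annihilates the polynomial $|1-g_y|^2(t-b)/((t-b)^2+y^2)$, and therefore
\[
\Bigl|\int\frac{t-b}{(t-b)^2+y^2}\,d\xi\Bigr|\le\int\frac{|t-b|}{(t-b)^2+y^2}\,e_2\,d(\mu+\mu').
\]
Integrating over $y\ge1$ and using~\eqref{eq:ej} gives
\begin{equation}\label{eq:angle}
\Bigl|\int\frac{\vartheta}{2\pi}\,d\xi\Bigr|\le4n\,2^{-L}.
\end{equation}

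\emph{The cutoffs.} Let $\chi$ be the $L$-fold convolution of the uniform density on $[-\eta/(4L),\eta/(4L)]$. In the variable $\vartheta$, let $\psi_\pm$ be the convolution of $\chi$ with the indicator of $\vartheta>\vartheta(0)\pm\eta/2$. Since $\chi$ is supported in $[-\eta/4,\eta/4]$ and $\vartheta'\ge0.9$ on $[-\eta,\eta]$, these functions satisfy~\eqref{eq:psi}.

On $(-\pi,\pi)$, the function $\Psi_\pm=\psi_\pm-\vartheta/(2\pi)$ is the convolution of $\chi$ with a $2\pi$-periodic sawtooth whose Fourier coefficients are at most $1$ in modulus. The $j$th Fourier coefficient of $\Psi_\pm$ is thus bounded by $\min\{1,(4L/(\eta|j|))^L\}$. The sum of these bounds over $|j|>J$ is at most $2J2^{-L}$. The total variation of $\xi$ is at most $2n$, so~\eqref{eq:trig} gives, for $|l|\le J$,
\[
\Bigl|\int\Psi_\pm e^{\iu l\vartheta}\,d\xi\Bigr|\le\bigl((2J+1)\,8nJ+4nJ\bigr)2^{-L}\le30\,nJ^2\,2^{-L}.
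\]
The first claim follows by taking $l=0$ and using~\eqref{eq:angle} and~\eqref{eq:L}. For the second, note that $\psi_--\psi_+=\Psi_--\Psi_+$ and that $w=a_0+a_1e^{-\iu\vartheta}$ with $|a_0|+|a_1|=|z_0|\le2$. Expand $w^l$ and use~\eqref{eq:L}.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ with the following property. Let $A\in\C^{m\times n}$ with $\|A\|\le1$, let $\epsilon\in(0,1)$ and $q\ge1$, and let $K\ge Cq\log^7(2n)$. For every integer $\rho$ with $\rho_K^-\le\rho\le\rho_K^+$ there is a matrix $A'\in\C^{m\times n}$ with
\[
\|A'\|\le1\qquad\text{and}\qquad\rank_\epsilon(A')=\rho,
\]
such that every test with $q$ products accepts $UAV^*$ and $UA'V^*$ with probabilities that differ by at most $0.01$.
\end{theorem}

\begin{proof}
Let $k$ be as in~\eqref{eq:params}, and choose $C$ so that $K\ge2k$ and $K\ge C_1k\log^5(2n)$. If $\Lambda$ has at most $k$ distinct elements, then $\cM_K(\mu)=\{\mu\}$, so $\rho=r$ and we take $A'=A$.

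Otherwise let $h$ be the resolution. The case of equality in~\eqref{eq:res} supplies the polynomial required by Lemma~\ref{lem:cut}. Choose $\mu'\in\cM_K(\mu)$ whose mass on $t>0$ is within $0.6$ of $\rho$, and put $\xi=\mu'-\mu$. The function $\phi=\psi_--\psi_+$ takes values in $[0,1]$ and vanishes for $|t|\ge\eta$. Therefore
\[
\nu=\mu|_W+\phi\,\xi=(1-\phi)\,\mu|_W+\phi\,\mu'
\]
is a nonnegative measure on $W$. By Lemma~\ref{lem:cut},
\begin{equation}\label{eq:nu}
\Bigl|\int w^l\,d\nu-\int_Ww^l\,d\mu\Bigr|\le\eta^M\qquad(0\le l\le M).
\end{equation}

Let $W_+$ and $W_-$ be the parts of $W$ with $t>0$ and $t\le0$. Both are nonempty, as $0<x<1$. By~\eqref{eq:psi} we have $\phi\ind_{t>0}=\ind_{t>0}-\psi_+$, so
\[
\nu(W_+)-\mu(W_+)=\xi(\{t>0\})-\int\psi_+\,d\xi.
\]
The right-hand side is within $0.7$ of $\rho-r$. Together with~\eqref{eq:nu} for $l=0$, this shows that the integers
\[
N_+=\mu(W_+)+\rho-r,\qquad N_-=\mu(W)-N_+
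\]
satisfy $|N_\pm-\nu(W_\pm)|<1$. In particular they are nonnegative.

It remains to round $\nu$ to a multiset, which we do on $W_+$ and $W_-$ separately. By Carath\'eodory's theorem, the restriction of $\nu$ to $W_\pm$ can be replaced by a measure with at most $2M+1$ atoms in $W_\pm$, having the same mass and the same integrals of $w,\dots,w^M$. Round its weights down to integers. This removes mass at most $2M+1$ and leaves an integer total of at most $N_\pm$. Add at most $2M+2$ arbitrary points of $W_\pm$ to bring the total to $N_\pm$. The integral of $w^l$ has changed by at most $(4M+3)\eta^l$.

Let $\Lambda'$ be $\Lambda$ with its elements in $W$ replaced by these $N_++N_-$ points, and let $A'$ have squared singular values $\Lambda'$. Then $\|A'\|\le1$ and $\rank_\epsilon(A')=\rho$. By~\eqref{eq:nu}, the left side of~\eqref{eq:match} is at most $(8M+7)\eta^l\le9M\eta^l$. Lemma~\ref{lem:local} completes the proof.
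\end{proof}

\section{An instance-optimal rank estimation scheme}\label{sec:alg}
The moments of $\mu$ cannot be computed cheaply, but those of a nearby measure can. If $g_1,\dots,g_s$ are independent standard complex Gaussian vectors and $v_i$ are the right singular vectors of $A$, let
\[
\hat\mu=\sum_{i=1}^n\Bigl(\frac1s\sum_{j=1}^s|v_i^*g_j|^2\Bigr)\delta_{\lambda_i}.
\]
Its moment of order $l$ is the average of $g_j^*(A^*A)^lg_j$. This is the squared norm of the vector obtained from $g_j$ by $l$ alternating products with $A$ and $A^*$. Algorithm~\ref{alg} adds moments until the moment interval of $\hat\mu$ is short enough.

The same information is produced by Lanczos bidiagonalization. The endpoints of the interval can be read off a Gauss-type quadrature rule with a node at $x$~\cite{KS,GM}, without further access to $A$.

\begin{algorithm}[ht]
\KwResult{Given products with $A$ and $A^*$, a tolerance $\epsilon$ and factors $1\le\alpha<\beta$, an estimate of $\rank_\epsilon(A)$ within the factor $\beta$.}
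\nl Set $\theta=(\beta^2-\alpha^2)/(13\alpha^2\beta^2)$ and $s=\lceil4\theta^{-2}\log(20n^2)\rceil$. Draw $g_1,\dots,g_s$.\\
\nl \For{$K=1,2,3,\dots$}{
\nl If $sK>n$, read $A$ with $n$ products and return its numerical rank.\\
\nl With $s$ further products, obtain the moments of $\hat\mu$ up to order $K$.\\
\nl Set $\underline r=\lceil\inf I_K(\hat\mu)/(1+\theta)\rceil$ and $\overline r=\lfloor\sup I_K(\hat\mu)/(1-\theta)\rfloor$.\\
\nl If $\overline r\le\beta^2\underline r$, return $\hat r=(\underline r\,\overline r)^{1/2}$.
}
\caption{Rank estimation by moment intervals.}\label{alg}
\end{algorithm}

\begin{theorem}\label{thm:opt}
Let $1\le\alpha<\beta$. For every $A\in\C^{m\times n}$ with $\|A\|\le1$ and every $\epsilon\in(0,1)$, the following hold.
\begin{enumerate}
\item[(a)] $K_\alpha(A)\le C'(Q_\alpha(A)+1)\log^7(2n)$, for an absolute constant $C'$.
\item[(b)] With probability at least $1-1/(10n)$, Algorithm~\ref{alg} returns $\hat r\in[r/\beta,\beta r]$ after at most $2sK_\alpha(A)$ products.
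\end{enumerate}
Consequently Algorithm~\ref{alg} is a $\beta$-estimator whose expected number of products on every input $A$ is at most $C_{\alpha,\beta}\,(Q_\alpha(A)+1)\log^8(2n)$.
\end{theorem}

\begin{proof}
(a) Take an $\alpha$-estimator whose expected cost on $UAV^*$ is at most $Q_\alpha(A)+1$, and let $q=\lceil10(Q_\alpha(A)+1)\rceil$. On this input it stops within $q$ products with probability at least $0.9$. Let $K=\lceil Cq\log^7(2n)\rceil$, and let $A_\pm$ be the matrices given by Theorem~\ref{thm:main} for $\rho=\rho_K^\pm$.

Consider the event that the estimator stops within $q$ products with an output that is not within a factor $\alpha$ of $\rho_K^\pm$. This event is decided by a test with $q$ products. It has probability at most $0.1$ on $UA_\pm V^*$, and hence at most $0.11$ on $UAV^*$. With probability at least $0.68$, the output on $UAV^*$ therefore satisfies $\rho_K^+/\alpha\le\hat r\le\alpha\rho_K^-$. It follows that $K_\alpha(A)\le K$.

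(b) Each weight of $\hat\mu$ is an average of $s$ independent standard exponential variables. It lies outside $[1-\theta,1+\theta]$ with probability at most $2e^{-s\theta^2/4}$. With probability at least $1-1/(10n)$ we thus have
\[
(1-\theta)\mu\le\hat\mu\le(1+\theta)\mu,
\]
and we assume this from now on. Since $I_K(\hat\mu)$ contains $\hat\mu((x,1])$, we have $\underline r\le r\le\overline r$ for every $K$. The output is therefore within a factor $\beta$ of $r$.

To bound the cost, take $K=K_\alpha(A)$ and write $\rho^\pm=\rho_K^\pm$. If $\nu\in\cM_K(\hat\mu)$, then $\mu+(\nu-\hat\mu)/(1+\theta)$ is nonnegative and belongs to $\cM_K(\mu)$. Its mass on $(x,1]$ lies between $\rho^--1/2$ and $\rho^++1/2$, so
\[
(1+\theta)(\rho^--\tfrac12)-2\theta r\le\nu((x,1])\le(1+\theta)(\rho^++\tfrac12).
\]
Since $\theta\le1/13$, this gives $\overline r\le(1+3\theta)(\rho^++\frac12)$ and $\underline r\ge\rho^--\frac12-2\theta r$.

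If $\rho^+=0$, then $\overline r=\underline r=0$. Otherwise we use that $\overline r$ and $\underline r$ are integers, that $\lfloor\frac12+u\rfloor\le2u$ for $u\ge0$, and that $r\le\rho^+\le\alpha^2\rho^-$. We obtain
\[
\overline r\le(1+9\theta)\alpha^2\rho^-,\qquad\underline r\ge(1-4\theta\alpha^2)\rho^-.
\]
In both cases the choice of $\theta$ ensures $\overline r\le\beta^2\underline r$. The algorithm thus stops by step $K$, having used at most $2sK$ products.

Finally, the algorithm never uses more than $2n$ products, so the exceptional event adds at most $1/5$ to the expected cost.
\end{proof}

The event used in (b) does not involve $\epsilon$. One run therefore brackets the numerical rank for all tolerances at once, and the tolerance may be chosen after inspecting the brackets.

\subsection{An example: polynomial decay}
Theorem~\ref{thm:opt} turns the complexity of rank estimation into a question about scalar polynomials. We illustrate this with a family that includes two of the test matrices of~\cite{MN}. The proof is in the appendix.

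\begin{corollary}\label{cor:power}
Fix $\gamma\ge1$ and $\alpha>1$, and let $\sigma_i(A)=i^{-\gamma}$. If $r=\rank_\epsilon(A)$ is sufficiently large and $n\ge4\alpha^2r$, then
\[
c\,\frac{r^{\gamma/(\gamma+1)}}{\log^9n}\le Q_\alpha(A)+1\le c'\,r^{\gamma/(\gamma+1)}\log^6n,
\]
where $c,c'>0$ depend only on $\gamma$ and $\alpha$.
\end{corollary}

Up to logarithms, the optimal cost is thus $r^{1/2}$ products for $\gamma=1$ and $r^{3/4}$ for $\gamma=3$. A sketch that displays the leading $r$ singular values needs at least $r$ columns.

\section{Discussion}\label{sec:disc}
We close with two extensions and some limitations.

\emph{Hermitian matrices.} Theorems~\ref{thm:main} and~\ref{thm:opt} also hold for counting the eigenvalues of a Hermitian matrix above a threshold, even if all inputs are promised to be Hermitian. Let $\Lambda\subset[0,1]$ denote the eigenvalues, and use $U\operatorname{diag}(\Lambda)U^*$ as the random input. The Fourier modes in Lemma~\ref{lem:poly} then involve Hermitian $\Theta$ of rank at most $2q$, and~\eqref{eq:schur} is replaced by $\E Z^j=\sum_{|\kappa|=j}f^\kappa s_\kappa(\Theta)s_\kappa(\Lambda)/s_\kappa(I_n)$. The algorithm uses the moments $g_j^*A^lg_j$, and nothing else changes.

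\emph{Real matrices.} A complex $m\times n$ matrix acts as a real $2m\times2n$ matrix with every singular value repeated, and a real product is one complex product. Theorem~\ref{thm:main} therefore holds for real algorithms when the singular values have even multiplicity and $\rho$ is even. We have not proved it for arbitrary real spectra. In that case the analogue of Lemma~\ref{lem:poly} appears to require deleting equal values in pairs.

We have counted products in exact arithmetic. The results do not address the number of passes or the arithmetic cost of structured sketches, which are the main advantages of the method in~\cite{MN}. The slack $\beta>\alpha$ absorbs the sampling error of the Gaussian vectors, and an instance-optimal algorithm for additive errors much smaller than $\sqrt r$ remains to be found. Finally, we have not tried to minimize the constants or the power of $\log n$.

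\appendix
\section{Proof of Corollary~\ref{cor:power}}
Implied constants may depend on $\gamma$ and $\alpha$.

\emph{Upper bound.} Let $j=\lceil r^{\gamma/(\gamma+1)}\rceil$ and $l=\lceil\sigma_j/\epsilon\rceil=O(j)$. With $\mathsf T_l$ the Chebyshev polynomial, take the usual deflated polynomial
\[
p(\lambda)=\mathsf T_l(1-2\lambda/\lambda_j)\prod_{i\le j}(1-\lambda/\lambda_i).
\]
It satisfies $\|p\|_\Lambda\le1$ and $p(-x)\ge1+2l^2x/\lambda_j\ge2$. Apply Lemma~\ref{lem:cut} with $h=2x$. By~\eqref{eq:psi}, for some $K=O(j\log^5n)$,
\[
\#\{i:\lambda_i\ge(1+2\eta)x\}\le\rho_K^-\le\rho_K^+\le\#\{i:\lambda_i>(1-2\eta)x\}.
\]
Both outer terms are $(1+o(1))r$ as $r\to\infty$, so $K_{\sqrt\alpha}(A)\le K$. Now use Theorem~\ref{thm:opt}(b) with the factors $\sqrt\alpha<\alpha$.

\emph{Lower bound.} Put $\tau=\log r$, $\Delta=C_2\tau\epsilon$ and $K=\lfloor c_2(r/\tau^2)^{\gamma/(\gamma+1)}\rfloor$, where $C_2$ is a large constant and $c_2$ is then chosen small. We construct a measure in $\cM_K(\mu)$ with much more mass above $x$ than $\mu$ has.

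For $1\le l\le K$, the interval $[l\Delta,(l+1/\tau)\Delta]$ contains at least
\[
(l\Delta)^{-1/\gamma}-((l+1/\tau)\Delta)^{-1/\gamma}-1=\Omega\Bigl(\frac{r}{C_2\tau^2\,l^{1+1/\gamma}}\Bigr)-1
\]
singular values. By the choice of $c_2$, and since $\gamma\ge1$, this number is at least $1$ and is $\Omega(r/(C_2\tau^2l^2))$. Choose $s_l$ uniformly among these singular values, and set $s_0=0$.

Let $\ell_0,\dots,\ell_K$ be the Lagrange polynomials for the nodes $s_0^2,\dots,s_K^2$. For $0\le\lambda\le2x$ and $l\ge1$,
\[
|\ell_l(\lambda)|\le\frac{2x}{s_l^2}\prod_{1\le j\le K,\ j\ne l}\frac{s_j^2}{|s_j^2-s_l^2|}=O\Bigl(\frac1{C_2^2\tau^2l^2}\Bigr).
\]
Indeed, for $s_j=j\Delta$ the product equals $2(K!)^2/((K-l)!\,(K+l)!)\le2$. Moving each $s_j$ by at most $\Delta/\tau$ changes it by a factor $\exp(O(\log(2K)/\tau))=O(1)$.

Let $B=\lceil2\alpha^2\rceil$, and let $i$ range over $r<i\le(B+1)r$. The signed measure
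\[
\xi=\sum_i(\delta_{2x}-\delta_{\lambda_i})-\sum_{l=0}^Ka_l\,\delta_{s_l^2},\qquad a_l=\sum_i\bigl(\ell_l(2x)-\ell_l(\lambda_i)\bigr),
\]
annihilates $\cP_K$. We have $a_0\le0$ because $\ell_0$ decreases on $[0,2x]$, and $|a_l|=O(r/(C_2^2\tau^2l^2))$ for $l\ge1$.

After averaging over the choices of the $s_l$, each singular value in the $l$th interval loses mass $O(1/C_2)\le1$. Hence $\mu+\E\xi$ is nonnegative and belongs to $\cM_K(\mu)$. Its mass above $x$ is at least $r+Br/2\ge(\alpha^2+1)r$. Since $\rho_K^-\le r$, we get $K_\alpha(A)>K$, and Theorem~\ref{thm:opt}(a) gives the lower bound. \qed

\end{document}
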